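# A Short Proof of the Small-Gain Theorem for Compositional Abstractions of Discrete-Time Stochastic Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the compositionality theorem of Lavaei, Soudjani, Majumdar, and Zamani. The theorem concerns a finite network of discrete-time stochastic control systems and a network of abstractions with no additional connections. Under a sum-type small-gain condition, it states that a weighted sum of local stochastic pseudo-simulation functions is a stochastic simulation function between the two networks. Our proof selects a largest term three times and then adds the local inequalities. It uses no auxiliary optimization problem or external theorem, and it gives all comparison functions in closed form. It also shows that the factor $N-1$ in the gain assumption, where $N$ is the number of subsystems, can be lowered to the square root of the in-degree. No smaller factor works in general. We illustrate this on the four-subsystem example of the original paper.

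## I. Introduction

Controllers for a large network are often designed on a simpler model, called an abstraction, and then transferred to the network itself. A simulation function certifies that the outputs of the two models stay close [1], [2]. Such a function is hard to find for a whole network, so one would like to assemble it from functions found for the subsystems.

Several results of this kind rest on small-gain conditions. Weighted sums of Lyapunov functions for deterministic networks are studied in [3], and sums of simulation functions for continuous-time stochastic systems in [4], [5]. The discrete-time stochastic theorem is the main compositionality result of Lavaei, Soudjani, Majumdar, and Zamani [6, Theorem 4.2], who omit the proof and point to [4, Theorem 4.5]. Later work uses dissipativity conditions [7] or max-type gain conditions [8]. Infinite deterministic networks are treated in [9], [10], with explicit constants, for power-type bounds and linear decay rates.

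For general nonlinear comparison functions, our benchmark is the method of [5] and [7], which obtains the comparison functions of the network from three parametric optimization problems. In the discrete-time proof of [7, Theorem 4.2], these are the following problems over $s\in\mathbb R^N_{\ge0}$:

$$
\max_{\mu^Ts=r}\sum_i\alpha_i^{-1}(s_i),\qquad
\min_{\mu^Ts=r}\sum_i\mu_i\kappa_i(s_i),\qquad
\max_{\|s\|=r}\sum_i\mu_i\rho_{i\mathrm{ext}}(s_i).
\tag{1}
$$

A complete proof along these lines must show that the three optimal values are comparison functions of $r$, which involves continuity, strict monotonicity, and growth. It must then invert the first one. In the small-gain setting, it must also split each nonlinear internal gain into a sum over the other subsystems.

In this paper, we prove [6, Theorem 4.2] for general comparison functions without these steps. The output error, each internal input error, and the weighted sum are each controlled by a single subsystem, so each of the three estimates takes one line. The weighted sum and the cancellation through the small-gain inequality come from [3]–[5]. Selecting a largest term is also a familiar device: it is the usual proof of the weak triangle inequality for comparison functions (see [11]). Our contribution is to apply it directly, so that it replaces both (1) and the splitting of the gains.

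## II. Discrete-Time Stochastic Control Systems

### A. Notation

We write $[1;N]=\{1,\dots,N\}$ and $[z_1;\dots;z_n]$ for a stacked vector. Inequalities between vectors are entrywise. All norms are Euclidean, so

$$\|[z_1;\dots;z_n]\|\le\sqrt n\,\max_j\|z_j\|.$$

The class $\mathcal K$ consists of the continuous, strictly increasing functions $\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ that vanish at zero. Its unbounded members form $\mathcal K_\infty$. Finite sums and finite minima of $\mathcal K_\infty$ functions belong to $\mathcal K_\infty$.

### B. Discrete-Time Stochastic Control Systems

As in [6], a discrete-time stochastic control system (dt-SCS) has the form

$$
\Sigma:\quad x(k+1)=f(x(k),\omega(k),\nu(k))+g(x(k))\varsigma(k),\qquad y(k)=h(x(k)).
\tag{2}
$$

The state $x\in X$, internal input $\omega\in W$, external input $\nu\in U$, and output $y\in Y$ range over Borel subsets of Euclidean spaces. The maps $f,g,h$ are measurable. The noise sequence is i.i.d., and its value at time $k$ is independent of all states and inputs up to time $k$. The data of an abstraction $\widehat\Sigma$ carry hats.

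## III. Stochastic Pseudo-Simulation and Simulation Functions

We recall the two notions from [6]. Fix the current states and inputs of $\Sigma$ and $\widehat\Sigma$, and let $x^+,\hat x^+$ be the random next states. For a measurable $V:X\times\hat X\to\mathbb R_{\ge0}$, put

$$
\mathcal DV:=\mathbb E\big[V(x^+,\hat x^+)\big]-V(x,\hat x),
$$

where the expectation is over the current noises. This is the conditional expected increment of $V$.

**Definition 3.1.** Let $\Sigma$ and $\widehat\Sigma$ share the spaces $W$ and $Y$. We call $V$ a *stochastic pseudo-simulation function* (SPSF) from $\widehat\Sigma$ to $\Sigma$ if there are $\alpha\in\mathcal K_\infty$, $\kappa\in\mathcal K$, $\rho_{\mathrm{int}},\rho_{\mathrm{ext}}\in\mathcal K_\infty\cup\{0\}$, and $\psi\ge0$ with two properties. First, for all $x,\hat x$,

$$
\alpha(\|h(x)-\hat h(\hat x)\|)\le V(x,\hat x).
\tag{3}
$$

Second, for all $x,\hat x,\hat\nu,\hat\omega$ there is $\nu$ such that, for all $\omega$,

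$$
\mathcal DV\le-\kappa(V(x,\hat x))+\rho_{\mathrm{int}}(\|\omega-\hat\omega\|)+\rho_{\mathrm{ext}}(\|\hat\nu\|)+\psi.
\tag{4}
$$

**Definition 3.2.** Let $\Sigma$ and $\widehat\Sigma$ have no internal inputs and share the space $Y$. We call $V$ a *stochastic simulation function* (SSF) from $\widehat\Sigma$ to $\Sigma$ if, for some $\alpha,\kappa,\rho_{\mathrm{ext}},\psi$ in the classes above, (3) holds and for all $x,\hat x,\hat\nu$ there is $\nu$ with

$$
\mathcal DV\le-\kappa(V(x,\hat x))+\rho_{\mathrm{ext}}(\|\hat\nu\|)+\psi.
\tag{5}
$$

## IV. Compositional Abstractions for Interconnected Systems

### A. Interconnected Stochastic Control Systems

Let $\Sigma_1,\dots,\Sigma_N$ be dt-SCS. The internal input $\omega_i$ has blocks $\omega_{ij}$, $j\ne i$, and the output map is $h_i=[h_{i1};\dots;h_{iN}]$. The block $h_{ii}$ is the external output, and $h_{ij}$ is the signal sent to $\Sigma_j$.

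**Definition 4.1.** The interconnection $\mathcal I(\Sigma_1,\dots,\Sigma_N)$ has state $x=[x_1;\dots;x_N]$, input $\nu=[\nu_1;\dots;\nu_N]$, and output $h(x)=[h_{11}(x_1);\dots;h_{NN}(x_N)]$. Each $x_i$ follows the dynamics of $\Sigma_i$, with $\omega_i\in W_i$ given by

$$
\omega_{ij}=h_{ji}(x_j),\qquad j\ne i.
\tag{6}
$$

Let $\mathcal N_i:=\{j\ne i:h_{ji}\not\equiv0\}$, and let $d_i:=|\mathcal N_i|\le N-1$ be the in-degree of $\Sigma_i$. In [6], an absent connection is encoded by a zero output map. We read this convention as applying to the abstractions too:

$$
h_{ji}\equiv0\ \Longrightarrow\ \hat h_{ji}\equiv0,\qquad j\ne i.
\tag{7}
$$

This is implicit in [6], and Remark 4.5 shows that the theorem is false without it.

### B. Compositional Abstractions of Interconnected Systems

For each $i$, let $V_i$ be an SPSF from $\widehat\Sigma_i$ to $\Sigma_i$, with data $\alpha_i,\kappa_i,\rho_{i\mathrm{int}},\rho_{i\mathrm{ext}},\psi_i$. The following is the gain assumption of [6].

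**Assumption 1.** There are $\gamma_i\in\mathcal K_\infty$, $\lambda_i>0$, and $\delta_{ij}\ge0$, with $\delta_{ij}=0$ for $j\notin\mathcal N_i$, such that for all $i\in[1;N]$ and $s\ge0$,

$$
\kappa_i(s)\ge\lambda_i\gamma_i(s),
\tag{8}
$$

$$
\rho_{i\mathrm{int}}\big((N-1)\alpha_j^{-1}(s)\big)\le\delta_{ij}\gamma_j(s),\qquad j\in\mathcal N_i.
\tag{9}
$$

Put $\Lambda:=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$ and $\Delta:=(\delta_{ij})$. The next statement is [6, Theorem 4.2], with explicit comparison functions added.

**Theorem 4.2.** *Consider $\Sigma=\mathcal I(\Sigma_1,\dots,\Sigma_N)$ and $\widehat\Sigma=\mathcal I(\widehat\Sigma_1,\dots,\widehat\Sigma_N)$ under convention (7), with SPSFs $V_i$ satisfying Assumption 1. If $\mu\in\mathbb R^N_{>0}$ satisfies*

$$
\mu^T(-\Lambda+\Delta)<0,
\tag{10}
$$

*then $V(x,\hat x):=\sum_i\mu_iV_i(x_i,\hat x_i)$ is an SSF from $\widehat\Sigma$ to $\Sigma$. With $c^T:=\mu^T(\Lambda-\Delta)$ and $m:=\sum_i\mu_i$, one can take*

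$$
\begin{aligned}
\alpha(s)&=\min_i\mu_i\alpha_i(s/\sqrt N), &\qquad \kappa(s)&=\min_ic_i\gamma_i(s/m),\\
\rho_{\mathrm{ext}}(s)&=\sum_i\mu_i\rho_{i\mathrm{ext}}(s), & \psi&=\sum_i\mu_i\psi_i.
\end{aligned}
\tag{11}
$$

*Proof.* By (10), $c>0$, so the functions in (11) lie in the required classes. Fix $x,\hat x,\hat\nu$. The states determine $\omega_i,\hat\omega_i$ through (6). Let $\nu_i$ be the input that Definition 3.1 provides for $(x_i,\hat x_i,\hat\nu_i,\hat\omega_i)$. Write

$$
v_i=V_i(x_i,\hat x_i),\qquad e_i=\|h_i(x_i)-\hat h_i(\hat x_i)\|,\qquad\Gamma=[\gamma_1(v_1);\dots;\gamma_N(v_N)],
$$

so that $\alpha_i(e_i)\le v_i$.

Choose $p$ with $e_p$ largest. Then $\|h(x)-\hat h(\hat x)\|\le\sqrt N e_p$, which gives (3):

$$
\alpha(\|h(x)-\hat h(\hat x)\|)\le\mu_p\alpha_p(e_p)\le V(x,\hat x).
$$

Choose $q$ with $v_q$ largest. Then $V(x,\hat x)\le mv_q$, so

$$
\kappa(V(x,\hat x))\le c_q\gamma_q(v_q)\le c^T\Gamma.
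\tag{12}
$$

For each $i$, choose $j\in\mathcal N_i$ with $e_j$ largest. By (6) and (7), $\|\omega_i-\hat\omega_i\|\le\sqrt{d_i}\,e_j\le(N-1)\alpha_j^{-1}(v_j)$, so (9) gives

$$
\rho_{i\mathrm{int}}(\|\omega_i-\hat\omega_i\|)\le\delta_{ij}\gamma_j(v_j)\le(\Delta\Gamma)_i.
\tag{13}
$$

If $\mathcal N_i$ is empty, both outer terms of (13) are zero.

Finally, $\mathcal DV=\sum_i\mu_i\mathcal DV_i$ by linearity of expectation. Add the inequalities (4) with weights $\mu_i$, and use (8), (13), and $\|\hat\nu_i\|\le\|\hat\nu\|$:

$$
\mathcal DV\le\mu^T(-\Lambda+\Delta)\Gamma+\rho_{\mathrm{ext}}(\|\hat\nu\|)+\psi
=-c^T\Gamma+\rho_{\mathrm{ext}}(\|\hat\nu\|)+\psi.
\tag{14}
$$

By (12), this implies (5). ∎

The same proof works under a weaker gain assumption. Related factors appear in earlier work: moment-dependent powers of $N-1$ in [5], and the number of neighbors, for power-type gains, in [10].

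**Corollary 4.3.** *Theorem 4.2 remains true if $N-1$ in (9) is replaced by $\sqrt{d_i}$. For every $d\ge1$ and $0<\theta<\sqrt d$, it fails for some network if the factor $\theta$ is used at the subsystems of in-degree $d$.*

*Proof.* Condition (9) was used only for (13), where we had $\|\omega_i-\hat\omega_i\|\le\sqrt{d_i}\,\alpha_j^{-1}(v_j)$. This proves the first claim.

For the second, choose $a$ with $1/\sqrt d<a<1/\theta$, and then $r\ge1$ with $(a\sqrt d)^r>d$. Take $N=d+1$ noiseless scalar subsystems with $U_i=\{0\}$ and

$$
x_j^+=0,\quad h_{jN}(x_j)=x_j\quad(j\le d),\qquad x_N^+=a\|\omega_N\|.
$$

All other output blocks are zero, and $\widehat\Sigma_i$ is a copy of $\Sigma_i$. The functions $V_i=|x_i-\hat x_i|^r$ are SPSFs with $\alpha_i(s)=s^r$, $\kappa_i(s)=s$, $\rho_{N\mathrm{int}}(s)=(as)^r$, and all other data zero.

With the factor $\theta$, Assumption 1 holds for $\gamma_i(s)=s$, $\lambda_i=1$, and $\delta_{Nj}=(a\theta)^r<1$, $j\le d$. Hence $\mu=[1;\dots;1]$ satisfies (10). At $x=[t;\dots;t;0]$ and $\hat x=0$, however,

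$$
\mathcal DV=\big((a\sqrt d)^r-d\big)t^r\to\infty\qquad\text{as }t\to\infty,
$$

whereas (5) would give $\mathcal DV\le\psi$. ∎

**Remark 4.4.** The closed forms (11) can be more conservative than functions obtained by optimization. Inequality (14) retains the full term $c^T\Gamma$, so any sharper lower bound on it can replace (12). For instance, if $\gamma_i(s)=s$ for all $i$, one can take $\kappa(s)=\min_i(c_i/\mu_i)\,s$.

**Remark 4.5.** To see that (7) is needed, take $N=2$, scalar states, and $U_i=\hat U_i=\{0\}$. Give both networks the dynamics $x_1^+=0$, $x_2^+=2\omega_{21}$. Let every output block vanish except $\hat h_{12}(\hat x_1)=\hat x_1$. Then $V_1=|\hat x_1|$ and $V_2=|x_2-\hat x_2|$ are SPSFs with $\alpha_i(s)=\kappa_i(s)=s$. Assumption 1 and (10) hold with $\Lambda=I_2$, $\Delta=0$, and $\mu=[1;1]$. Yet $\mathcal DV=|\hat x_1|$ whenever $x_2=\hat x_2$. This is unbounded, so $V$ is not an SSF.

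## V. Example

The network in [6, Section VI] is a directed ring of four linear subsystems of dimension 25, each with a scalar abstraction. We take the SPSF data reported there:

$$
\alpha_i(s)=s^2,\quad\kappa_i(s)=0.98s,\quad\rho_{i\mathrm{int}}(s)=0.88s^2,\quad\rho_{i\mathrm{ext}}=0,\quad\psi_i=0.0025.
$$

With the factor $N-1=3$, Assumption 1 forces $\lambda_i\gamma_i(1)\le0.98$, and $\delta_{ij}\gamma_j(1)\ge7.92$ on each edge. Every entry of $(-\Lambda+\Delta)[\gamma_1(1);\dots;\gamma_4(1)]$ is then positive, so (10) cannot hold for these data.

Since $d_i=1$, Corollary 4.3 allows $\gamma_i(s)=s$, $\lambda_i=0.98$, and $\delta_{ij}=0.88$ on each edge. These are the values used in [6], which the corollary therefore justifies. For $\mu=[1;1;1;1]$ we get $c_i=0.1$, so $V=\sum_iV_i$ is an SSF with

$$
\alpha(s)=s^2/4,\qquad\kappa(s)=0.025s,\qquad\rho_{\mathrm{ext}}=0,\qquad\psi=0.01.
$$

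Remark 4.4 and the bound $\|h(x)-\hat h(\hat x)\|^2\le\sum_ie_i^2\le V(x,\hat x)$ improve these to $\kappa(s)=0.1s$ and $\alpha(s)=s^2$, as stated in [6].

## VI. Discussion

We proved the compositionality theorem of [6] from three choices of a largest term and linearity of expectation. The argument needs no convexity or power-type form of the comparison functions, and no independence between the noises of different subsystems. It gives the comparison functions of the network as finite minima and sums, at the price of some conservatism in their values. It also lowers the factor $N-1$ in the gain assumption to $\sqrt{d_i}$, which cannot be reduced in general and which covers the example of [6].

## References

[1] A. Girard and G. J. Pappas, "Hierarchical control system design using approximate simulation," *Automatica*, vol. 45, no. 2, pp. 566–571, 2009.

[2] A. A. Julius and G. J. Pappas, "Approximations of stochastic hybrid systems," *IEEE Transactions on Automatic Control*, vol. 54, no. 6, pp. 1193–1203, 2009.

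[3] S. Dashkovskiy, H. Ito, and F. Wirth, "On a small gain theorem for ISS networks in dissipative Lyapunov form," *European Journal of Control*, vol. 17, no. 4, pp. 357–365, 2011.

[4] M. Zamani, "Compositional approximations of interconnected stochastic hybrid systems," in *Proceedings of the 53rd IEEE Conference on Decision and Control*, 2014, pp. 3395–3400.

[5] M. Zamani, M. Rungger, and P. Mohajerin Esfahani, "Approximations of stochastic hybrid systems: A compositional approach," *IEEE Transactions on Automatic Control*, 2017. arXiv:1508.06496.

[6] A. Lavaei, S. Esmaeil Zadeh Soudjani, R. Majumdar, and M. Zamani, "Compositional abstractions of interconnected discrete-time stochastic control systems," arXiv:1709.10312, 2017.

[7] A. Lavaei, S. Soudjani, and M. Zamani, "From dissipativity theory to compositional construction of finite Markov decision processes," arXiv:1712.07793, 2017.

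[8] A. Lavaei, S. Soudjani, and M. Zamani, "Compositional (in)finite abstractions for large-scale interconnected stochastic systems," arXiv:1808.00893, 2018.

[9] C. Kawan, A. Mironchenko, A. Swikir, N. Noroozi, and M. Zamani, "A Lyapunov-based small-gain theorem for infinite networks," arXiv:1910.12746, 2019.

[10] M. Sharifi, A. Swikir, N. Noroozi, and M. Zamani, "Compositional construction of abstractions for infinite networks of switched systems," arXiv:2109.13832, 2021.

[11] C. M. Kellett, "A compendium of comparison function results," *Mathematics of Control, Signals, and Systems*, vol. 26, no. 3, pp. 339–374, 2014.
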